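\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\RRo}{\mathcal{R}^{o}}
\newcommand{\ad}{a^{\dagger}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Az}{\textsc{A-Zero}}
\newcommand{\Ao}{\textsc{A-General}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\round}{round}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{df}[thm]{Definition}{\bfseries}{\rmfamily}

\begin{document}
\title{The Game Changer Problem: A Short Proof from a Closed-Form Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the Game Changer Problem}
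\institute{}
\maketitle

\begin{abstract}
In the game changer problem of Han, Wu, Cheng and Zhu, a designer replaces the rewards of a finite game by values from a finite set $\Omega$, at minimum $L_1$ cost. A target profile must become a strict Nash equilibrium (two-player zero-sum games, $|\Omega|\ge3$) or a strict dominant strategy equilibrium (general-sum games, $|\Omega|\ge2$). We give a short proof of their theorems on exact optimality and running time. One identity between distances on the real line gives the optimal cost in closed form for each value of the target reward, and this formula replaces their dynamic program. It also finds the best target with a number of arithmetic operations that, for fixed $\Omega$, is linear in the size of the game.
\end{abstract}

\section{Introduction}

A designer wants the players of a game to choose a particular profile $\ad$ from the set $\Ac$ of joint actions. The designer may rewrite the rewards, but must take every new reward from a finite set $\Omega$ of \emph{levels}, such as the steps of a pay scale, and pays for the total absolute change. Han, Wu, Cheng and Zhu~\cite{han} call this the game changer problem. Their main theorem~\cite[Theorem~5]{han} concerns two-player zero-sum games with at least three levels. It says that the cheapest way to make $\ad$ a strict Nash equilibrium can be computed exactly in time $\Oh((|\Omega|+|\Ac|)\log|\Omega|)$, and that optimizing over $\ad$ costs a further factor $|\Ac|$.

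Their proof fixes the level of the target reward and finds the best choice of the other rewards. Most of the work then goes into pricing all levels quickly. This is done by a dynamic program that lowers the target one level at a time and repairs an optimal solution as it goes. Each step must distinguish the entries that have not moved, those that move for the first time, and those that move again.

We show that no solution needs to be maintained. If $I$ is a closed interval whose finite endpoints are levels, then
\[
  \dist(x,\Omega\cap I)=\max\{\dist(x,\Omega),\ \dist(x,I)\}.
\]
So an entry pays either for being discrete or for obeying its inequality, whichever is more expensive. Summing over the entries gives the price of each level directly.

This note makes the following contributions.
\begin{itemize}
\item We prove the zero-sum theorem of~\cite{han}, with the same hypotheses and bounds, from this identity and cumulative sums (Theorem~\ref{thm:zero}). The repair procedure, its invariant and its three kinds of entries are no longer needed.
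\item We obtain the general-sum theorem of~\cite{han}, on strict dominant strategy equilibria with $|\Omega|\ge2$, from the same formula (Theorem~\ref{thm:gen}).
\item In these two settings, we reduce the time for optimizing over all targets to $\Oh(|\Omega|\log|\Omega|+n|\Omega||\Ac|)$, where $n$ is the number of players (Corollaries~\ref{cor:zero} and~\ref{cor:gen}). The bounds in~\cite{han} are quadratic in $|\Ac|$.
\end{itemize}

We keep the names \Az{} and \Ao{} from~\cite{han}, since our algorithms differ from the originals only in how they fill the table of costs. The appendix checks that the original subroutine evaluates the same formula, so both theorems also hold for the original implementations.

\section{Related Work}

The closest work is~\cite{han}, which contains the only earlier proof of these theorems that we know of. We take several ideas from it: conditioning on the target reward, building the solution by rounding and clipping, grouping entries by binary search, and splitting a general-sum game into independent blocks. We use none of its results. Our addition is the closed-form cost and its consequences. The distance identity behind it is elementary, and we claim no priority for it as a fact about the real line.

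Earlier work on steering players through their payoffs includes $k$-implementation~\cite{monderer} and game redesign with real-valued rewards~\cite{eshoa,ma,wu}. With real rewards, strict inequalities are typically enforced through a margin, as in~\cite{wu}. With a finite $\Omega$, the neighboring levels enforce them exactly~\cite{han}.

For a fixed target, the problem is a variant of $L_1$ isotonic regression~\cite{rote,stout} on a star, with strict inequalities and prescribed values. Our one algorithmic tool, evaluating $\sum_y\max\{y-u,0\}$ from cumulative sums and counts, is standard. It appears, for example, in algorithms for projecting onto a simplex~\cite{duchi,held}.

\section{Problem Setup}

There are $n$ players with finite action sets $\Ac_i$, and $\Ac=\Ac_1\times\dots\times\Ac_n$. As in~\cite{han}, every player has at least two actions. The input consists of a real reward function $\RRo$, a value $V(a)$ for each $a\in\Ac$, and a finite set $\Omega\subset\mathbb{R}$, not necessarily sorted. We write $m=|\Omega|$ and denote the levels by $\omega_1<\dots<\omega_m$.

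Given a target $\ad\in\Ac$, the \emph{inner problem} is to find a reward function $\RR$ attaining
\begin{equation}\label{eq:inner}
  K(\ad)=\min\bigl\{\|\RR-\RRo\|_1 :\ \RR\text{ has all entries in }\Omega\text{ and installs }\ad\bigr\}.
\end{equation}
Here $\|\cdot\|_1$ is the sum of the absolute values of the entries, and ``installs'' is defined for each class of games below. The \emph{outer problem} is to find a target attaining
\begin{equation}\label{eq:outer}
  \max_{\ad\in\Ac}\ V(\ad)-K(\ad),
\end{equation}
together with an optimal $\RR$ for that target. Running times count arithmetic operations, comparisons and table accesses at unit cost.

We write $z_+=\max\{z,0\}$ and $\dist(x,S)=\min_{s\in S}|x-s|$. The level nearest to $x$ is $\round(x)$, with ties going to the smaller level. Once $\Omega$ is sorted, binary search finds it in time $\Oh(\log m)$. The point of a closed interval $I$ nearest to $x$ is $\clip_I(x)$.

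\section{Game Changer on Two-Player Zero-sum Games}

A zero-sum game is given by one matrix, whose entries the row player maximizes and the column player minimizes. Let
\[
  \alpha=\{(a_1,\ad_2):a_1\ne\ad_1\},\qquad
  \beta=\{(\ad_1,a_2):a_2\ne\ad_2\}
\]
be the other positions in the column and in the row of the target.

\begin{df}[Strict Nash Equilibrium]
A matrix $\RR$ \emph{installs} $\ad$ if $\RR(a)<\RR(\ad)$ for all $a\in\alpha$ and $\RR(a)>\RR(\ad)$ for all $a\in\beta$.
\end{df}

Both $\alpha$ and $\beta$ are nonempty, so any feasible matrix has $\RR(\ad)=\omega_k$ with $2\le k\le m-1$. We therefore assume $m\ge3$.

\subsection{Algorithm \Az}

We first solve the problem for a single entry.

\begin{lem}[Distance Identity]\label{lem:dist}
Let $I$ be a nonempty closed interval, possibly unbounded, whose finite endpoints belong to $\Omega$. For every real $x$, the point $r=\round(\clip_I(x))$ is a nearest point of $\Omega\cap I$ to $x$, and
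\[
  |x-r|=\max\{\dist(x,\Omega),\ \dist(x,I)\}.
\]
\end{lem}
\begin{proof}
No point of $\Omega\cap I$ is closer to $x$ than this maximum. So it suffices to show that the level $r$ lies in $I$ and attains one of the two distances. If $x\notin I$, then $\clip_I(x)$ is an endpoint of $I$, hence a level. It therefore equals $r$, and $|x-r|=\dist(x,I)$. If $x\in I$, then $|x-r|=\dist(x,\Omega)$, and $r\in I$ because otherwise an endpoint of $I$ would be a level strictly closer to $x$. \qed
\end{proof}

Fix $k$ with $2\le k\le m-1$. A matrix is feasible with $\RR(\ad)=\omega_k$ exactly when $\RR(a)\in\Omega\cap I_k(a)$ for every $a$, where
\[
  I_k(a)=\begin{cases}
    \{\omega_k\} & \text{if } a=\ad,\\
    (-\infty,\omega_{k-1}] & \text{if } a\in\alpha,\\
    [\omega_{k+1},\infty) & \text{if } a\in\beta,\\
    \mathbb{R} & \text{otherwise.}
  \end{cases}
\]
Each condition involves only one entry. Put $x_a=\RRo(a)$ and $d_a=\dist(x_a,\Omega)$. By Lemma~\ref{lem:dist}, a cheapest such matrix is
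\begin{equation}\label{eq:matrix}
  \RR^{(k)}(a)=\round\bigl(\clip_{I_k(a)}(x_a)\bigr).
\end{equation}
Since $\max\{d,z_+\}=d+(z-d)_+$ for $d\ge0$, the same lemma gives its cost as
\begin{equation}\label{eq:cost}
\begin{split}
  C_k={}&|x_{\ad}-\omega_k|+\sum_{a\ne\ad}d_a\\
  &+\sum_{a\in\alpha}(x_a-d_a-\omega_{k-1})_+
   +\sum_{a\in\beta}(\omega_{k+1}-x_a-d_a)_+ .
\end{split}
\end{equation}
The numbers $x_a\pm d_a$ do not depend on $k$, so the last two sums can be tabulated for all $k$ at once.

\begin{lem}[Cumulative Sums]\label{lem:sums}
Given sorted $\Omega$ and a list $Y$ of reals, the sums $\sum_{y\in Y}(y-\omega_j)_+$ and $\sum_{y\in Y}(\omega_j-y)_+$ can be computed for all $j$ in total time $\Oh(m+|Y|\log m)$.
\end{lem}
\begin{proof}
By binary search, assign each $y$ to bin $t\in\{0,\dots,m\}$, where $t$ is the number of levels that are at most $y$. Let $\nu_t$ and $s_t$ be the count and the sum of bin $t$. As $y\ge\omega_j$ exactly when $t\ge j$, the two quantities are
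\[
  \sum_{t\ge j}s_t-\omega_j\sum_{t\ge j}\nu_t
  \qquad\text{and}\qquad
  \omega_j\sum_{t<j}\nu_t-\sum_{t<j}s_t .
\]
All these partial sums take $\Oh(m)$ additions. \qed
\end{proof}

\begin{algorithm}
\caption{\Az{} with closed-form costs}
\begin{algorithmic}[1]
\State Sort $\Omega$ and compute $d_a$ for every $a\in\Ac$.
\State Evaluate $C_2,\dots,C_{m-1}$ from~\eqref{eq:cost}, applying Lemma~\ref{lem:sums} to the lists $(x_a-d_a)_{a\in\alpha}$ and $(x_a+d_a)_{a\in\beta}$.
\State Return the matrix~\eqref{eq:matrix} for a $k$ that minimizes $C_k$.
\end{algorithmic}
\end{algorithm}

We can now prove Theorem~5 of~\cite{han}.

\begin{thm}\label{thm:zero}
For two-player zero-sum games with $|\Omega|\ge3$, \Az{} returns an optimal solution of~\eqref{eq:inner} in time
\[
  \Oh\bigl((|\Omega|+|\Ac|)\log|\Omega|\bigr).
\]
An optimal solution of~\eqref{eq:outer} can be found in time $\Oh\bigl((|\Omega|+|\Ac|)\,|\Ac|\log|\Omega|\bigr)$.
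\end{thm}
\begin{proof}
Every feasible matrix has $\RR(\ad)=\omega_k$ for some $2\le k\le m-1$, and then costs at least $C_k$. The output is feasible and costs $\min_kC_k$, so it is optimal. Besides the sort, each of the three steps uses at most one binary search per entry and $\Oh(m+|\Ac|)$ other operations. For~\eqref{eq:outer}, run the algorithm on all $|\Ac|$ targets and keep one with the largest $V(\ad)-K(\ad)$. \qed
\end{proof}

The terms of~\eqref{eq:cost} are shared between targets. This gives a faster solution of the outer problem, which does not even need Lemma~\ref{lem:sums}.

\begin{cor}\label{cor:zero}
For two-player zero-sum games with $|\Omega|\ge3$, problem~\eqref{eq:outer} can be solved in time $\Oh(|\Omega|\log|\Omega|+|\Omega||\Ac|)$.
\end{cor}
\begin{proof}
Sort $\Omega$, and compute all $d_a$ and their total. For every $2\le k\le m-1$, add up $(x_a-d_a-\omega_{k-1})_+$ over each whole column and $(\omega_{k+1}-x_a-d_a)_+$ over each whole row. After the sort, this takes time $\Oh(m|\Ac|)$. For any target, each of the three sums in~\eqref{eq:cost} is one of these totals minus the target's own term. Hence $V(\ad)-C_k$ takes constant time for each pair $(\ad,k)$. Choose the best pair and return its matrix~\eqref{eq:matrix}. \qed
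\end{proof}

\section{Game Changer on General-sum Games}

Now each player $i$ has a separate reward function $\RR_i$, and the cost is summed over all $n|\Ac|$ entries. We write $\Ac_{-i}$ for the set of joint actions of the other players.

\begin{df}[Strict Dominant Strategy Equilibrium]
A reward function $\RR$ \emph{installs} $\ad$ if $\RR_i(b,a_{-i})<\RR_i(\ad_i,a_{-i})$ for every player $i$, every $a_{-i}\in\Ac_{-i}$ and every $b\in\Ac_i\setminus\{\ad_i\}$.
\end{df}

A strict inequality needs two levels, so we assume $m\ge2$.

\subsection{Algorithm \Ao}

For each pair $(i,a_{-i})$, call the entries $\RR_i(b,a_{-i})$, $b\in\Ac_i$, a \emph{block}. The blocks partition the entries and no constraint joins two of them, so they can be optimized separately.

Within a block, put $x_b=\RRo_i(b,a_{-i})$ and $d_b=\dist(x_b,\Omega)$. The entry of $\ad_i$ must equal $\omega_k$ for some $2\le k\le m$, and the other entries then range independently over $\Omega\cap(-\infty,\omega_{k-1}]$. By Lemma~\ref{lem:dist}, an optimal choice for them is $\round(\min\{x_b,\omega_{k-1}\})$, and the block costs
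\begin{equation}\label{eq:block}
  C_k=|x_{\ad_i}-\omega_k|+\sum_{b\ne\ad_i}d_b+\sum_{b\ne\ad_i}(x_b-d_b-\omega_{k-1})_+ .
\end{equation}
Algorithm \Ao{} sorts $\Omega$ once. In each block it evaluates $C_2,\dots,C_m$ by Lemma~\ref{lem:sums} and fills in the entries for a minimizing $k$. This gives Theorem~9 of~\cite{han}.

\begin{thm}\label{thm:gen}
For general-sum games with $|\Omega|\ge2$, \Ao{} returns an optimal solution of~\eqref{eq:inner} in time $\Oh(T)$, where
\[
  T=(|\Omega|+n|\Ac|)\log|\Omega|+|\Omega|\sum_{i=1}^n|\Ac_{-i}| .
\]
An optimal solution of~\eqref{eq:outer} can be found in time $\Oh(|\Ac|\,T)$.
\end{thm}
\begin{proof}
Every block is solved optimally, so the output is optimal. Player $i$ has $|\Ac_{-i}|$ blocks, each taking time $\Oh(m+|\Ac_i|\log m)$. Summing over the players and adding the sort gives $\Oh(T)$. Trying every target solves~\eqref{eq:outer}. \qed
\end{proof}

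\begin{cor}\label{cor:gen}
For general-sum games with $|\Omega|\ge2$, problem~\eqref{eq:outer} can be solved in time $\Oh(|\Omega|\log|\Omega|+n|\Omega||\Ac|)$.
\end{cor}
\begin{proof}
The blocks of player $i$ depend on the target only through $\ad_i$. Thus $K(\ad)=\sum_iK_i(\ad_i)$, where $K_i(\ad_i)$ is the sum of $\min_kC_k$ over those blocks. After sorting $\Omega$, compute in each block and for each $k$ the two sums in~\eqref{eq:block} extended over all $b\in\Ac_i$. Subtracting one term from each gives $C_k$ for any $\ad_i$ in constant time. A block thus takes time $\Oh(m|\Ac_i|)$, and all the tables $K_i$ take time $\Oh(nm|\Ac|)$. Now evaluate $V(\ad)-K(\ad)$ in time $\Oh(n)$ per target, and run \Ao{} once on the best target. Since $T=\Oh(m\log m+nm|\Ac|)$, the bound follows. \qed
\end{proof}

\section{Example}

Take $\Omega=\{0,1,2,6,7,8\}$ and the zero-sum game $\RRo$ below, with the upper left position as the target. Formula~\eqref{eq:cost} reads
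\[
  C_k=|5-\omega_k|+2+(8-\omega_{k-1})_++(\omega_{k+1})_+ ,
\]
so $(C_2,C_3,C_4,C_5)=(16,18,16,14)$. The algorithm returns $\RR^{(5)}$:
\[
  \RRo=\begin{bmatrix}5&0\\9&3\end{bmatrix},\qquad
  \RR^{(5)}=\begin{bmatrix}7&8\\6&2\end{bmatrix},\qquad
  \|\RR^{(5)}-\RRo\|_1=2+8+3+1=14 .
\]
Here $k=2$ is a strict local minimum that is not global, so a local search over $k$ could not replace the table of costs.

\section{Appendix}

\subsection{The Original Implementations}

The algorithms printed in~\cite{han} fill their cost tables with a subroutine called \textsc{ComputeInducedCost}. We check here that Theorems~\ref{thm:zero} and~\ref{thm:gen} also hold with that subroutine. Nothing above depends on this check.

The subroutine rounds the entries $x_a$, $a\in\alpha$, lists them by rounded value, and sets $c=\sum_{a\in\alpha}d_a$. It then takes the indices $j=m,m-1,\dots$ in turn. Using a counter and one multiplication, it adds $\omega_j-\omega_{j-1}$ to $c$ for every entry that rounds above $\omega_j$. It next adds $|x_a-\omega_{j-1}|-|x_a-\omega_j|$ for every entry that rounds to $\omega_j$, and records $c_j=c$. This takes one binary search per entry and $\Oh(m+|\alpha|)$ other operations, as in Lemma~\ref{lem:sums}.

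\begin{prop}
For $2\le k\le m$, we have $c_k=\sum_{a\in\alpha}\max\{d_a,\ x_a-\omega_{k-1}\}$.
\end{prop}
\begin{proof}
Consider one entry, with $\round(x_a)=\omega_t$. If $t<k$, it contributes $d_a$ to $c_k$, and $d_a\ge x_a-\omega_t\ge x_a-\omega_{k-1}$. If $t\ge k$, then $x_a>\omega_{t-1}$, and its contributions telescope to $(x_a-\omega_{t-1})+(\omega_{t-1}-\omega_{k-1})=x_a-\omega_{k-1}\ge d_a$. \qed
\end{proof}

For the row, the original \Az{} calls the subroutine on $(-\RRo,-\Omega,\beta)$. The predecessor of $-\omega_k$ in $-\Omega$ is $-\omega_{k+1}$, so the value returned for the level $-\omega_k$ is $\sum_{a\in\beta}\max\{d_a,\omega_{k+1}-x_a\}$.

We read the pseudocode of~\cite{han} in the intended way: this value is added to the cost of $\omega_k$, infeasible extreme levels have infinite cost, and the last loop of \Ao{} skips $a_i=\ad_i$. The original zero-sum table is then~\eqref{eq:cost} without the constant $\sum_{a\notin\alpha\cup\beta\cup\{\ad\}}d_a$, and the original general-sum table is~\eqref{eq:block}. So the minimizing indices $k$ are the same as ours.

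Finally, the original algorithms round before they clip. The order is immaterial, because $\round$ is nondecreasing and fixes every level. With the same tie-breaking among minimizing $k$, the original algorithms therefore return the same rewards as ours, within the same time bounds.

\begin{thebibliography}{9}

\bibitem{duchi}
Duchi, J., Shalev-Shwartz, S., Singer, Y., Chandra, T.: Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In: International Conference on Machine Learning (2008)

\bibitem{eshoa}
Eshoa, E., Zomorrodi, A.R.: Precision game engineering through reshaping strategic payoffs. arXiv:2404.00153 (2024)

\bibitem{han}
Han, B., Wu, Y., Cheng, S., Zhu, X.: The game changer problem: Controlling equilibria with discrete rewards. arXiv:2606.29012 (2026)

\bibitem{held}
Held, M., Wolfe, P., Crowder, H.P.: Validation of subgradient optimization. Mathematical Programming \textbf{6}, 62--88 (1974)

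\bibitem{ma}
Ma, Y., Wu, Y., Zhu, X.: Game redesign in no-regret game playing. arXiv:2110.11763 (2021)

\bibitem{monderer}
Monderer, D., Tennenholtz, M.: $k$-Implementation. In: ACM Conference on Electronic Commerce (2003)

\bibitem{rote}
Rote, G.: Isotonic regression by dynamic programming. In: Symposium on Simplicity in Algorithms (2019)

\bibitem{stout}
Stout, Q.F.: Isotonic regression via partitioning. Algorithmica \textbf{66}, 93--112 (2013)

\bibitem{wu}
Wu, Y., McMahan, J., Chen, Y., Chen, Y., Zhu, X., Xie, Q.: Minimally modifying a Markov game to achieve any Nash equilibrium and value. In: International Conference on Machine Learning, PMLR 235 (2024)

\end{thebibliography}

\end{document}
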